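\documentclass[a4paper,USenglish]{lipics}

\newcommand{\var}{\mathtt{var}}
\newcommand{\cla}{\mathtt{cla}}
\newcommand{\ps}{\mathtt{ps}}
\newcommand{\lft}{\mathtt{left}}
\newcommand{\rgt}{\mathtt{right}}
\newcommand{\crs}{\mathtt{cross}}
\newcommand{\bigoh}{\mathcal{O}}

\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\title{On Satisfiability Problems with a Hidden Linear Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\begin{abstract}
A CNF formula is $k$-interval if its incidence graph becomes an interval bigraph after at most $k$ edges are added at each clause. Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} solved \#SAT and weighted {\sc MaxSAT} on such formulas, with $m$ clauses and $n$ variables, in time $\bigoh(m^34^k(m+n))$, provided that an ordering certifying the structure is part of the input. They also proved that finding this ordering is NP-hard for $k=1$. We show that the ordering is not needed: a deterministic algorithm that is given only the formula $F$ solves both problems in time $2^{\bigoh(k)}|F|^{\bigoh(1)}$, with large absolute constants in the exponents. The same bound holds for a strictly larger class, in which the added edges may form any $k$-degenerate graph. When a $k$-interval ordering is supplied, we reduce the cost to $\bigoh(2^k|F|)$ arithmetic operations.
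\end{abstract}

\section{Introduction}

An algorithm that exploits the structure of a satisfiability instance usually has two tasks: to find the structure, and to use it. For incidence graphs of bounded treewidth or clique-width both tasks are well understood \cite{SaSz,SlSz}. For richer kinds of structure the second task is often far easier than the first, and the resulting algorithms expect a decomposition to arrive together with the formula.

Linear structure is a case in point. S\ae ther, Telle and Vatshelle \cite{STV} introduced $\ps$-width, and showed that \#SAT and weighted {\sc MaxSAT} can be solved in polynomial time along a given decomposition of polynomial $\ps$-width; Del Pia \cite{DelPia} has since extended this framework to separable optimization. A leading application is to formulas whose incidence graph is an {\em interval bigraph}: variables and clauses are intervals on a line, and a variable occurs in a clause exactly when their intervals intersect. These graphs have unbounded clique-width \cite{BL}. Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} made the class robust by letting each clause omit up to $k$ of the variables that it intersects. Their main theorem is a fixed-parameter tractable (FPT) algorithm for these {\em $k$-interval} formulas. It needs a {\em $k$-interval ordering} as input, and they proved that deciding whether one exists is NP-hard even for $k=1$. They could find the best ordering compatible with given orders of the variables and of the clauses, but left the choice of those two orders to heuristics or knowledge of the application.

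For $k=0$ there is a way around the ordering. Interval formulas are $\beta$-acyclic, and so the algorithm of Brault-Baron, Capelli and Mengel \cite{BCM} applies to them. This stops at $k=1$. A long cycle of binary clauses is 1-interval, as one sees by adding a fixed variable to all clauses, but it is not $\beta$-acyclic, and its nest-set width is unbounded \cite{Lanzinger}. There are also algorithms for graphs that are $k$ edges short of being chordal \cite{FG}, but there $k$ bounds the total number of added edges, while here every clause has its own allowance. To our knowledge, no FPT algorithm for $k$-interval formulas without an ordering was known.

This leaves three questions:
\begin{enumerate}
\item Is the mere existence of a $k$-interval ordering enough for an FPT algorithm?
\item Must the number of added edges be bounded at every clause, or is it enough that they are sparse?
\item If the ordering is known, how cheaply can it be used?
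\end{enumerate}

Our answers are as follows:
\begin{enumerate}
\item Existence is enough. On $k$-interval formulas, \#SAT and weighted {\sc MaxSAT} can be solved in time $2^{\bigoh(k)}|F|^{\bigoh(1)}$ with no ordering and no knowledge of $k$ (Theorem~\ref{main}). We avoid the hardness result by never looking for an ordering. We compute a tree-shaped decomposition of $\ps$-width $2^{\bigoh(k)}|F|^{\bigoh(1)}$ instead (Theorem~\ref{decomp}). The constants in the exponents are large.
\item Sparsity is enough, in the sense of degeneracy. Both theorems hold whenever the added edges form a $k$-degenerate graph. This covers $k$ added edges per clause, $k$ added edges per variable, and incidence pathwidth $k$.
\item Given a $k$-interval ordering, $\bigoh(2^k|F|)$ arithmetic operations suffice (Theorem~\ref{linear}), in place of $\bigoh(m^34^k(m+n))$. Note that $|F|=\bigoh(mn)$.
\end{enumerate}

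Our decomposition is built by repeated splitting, in the manner of Robertson and Seymour \cite{RS} and Oum and Seymour \cite{OS}. The separators involved can be arbitrarily large. As in the approximation of generalized hypertree width \cite{AGG}, we draw their large parts from a list of polynomial length. The two new ingredients are the construction of this list without knowledge of the intervals, and a measure of cuts that the splitting can keep under control. The measure is a variant of the induced matchings behind mim-width \cite{Vatshelle}, and we evaluate it through unions of neighborhoods, as used for boolean-width \cite{BTV}.

\subsection*{Definitions and Background}

Throughout, $F$ is a CNF formula with a set $\var$ of $n\ge1$ variables and a set $\cla$ of $m\ge1$ clauses, none of which contains a variable twice. Its incidence graph is $G=(\cla,\var,E)$. We write $V=\cla\cup\var$ and $|F|=|V|+|E|$. Clause weights are nonnegative integers with sum $\omega$. An arithmetic operation on integers of $\bigoh(n+\log(\omega+1))$ bits counts as one step; counting bit operations multiplies our bounds by a polynomial in the input length.

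\begin{definition}
A bipartite graph is an {\em interval bigraph} if there are closed intervals $[l(v),r(v)]$, one for each vertex $v$, such that two vertices on opposite sides are adjacent exactly when their intervals intersect.
\end{definition}

\begin{definition}\cite{GPST}\label{ordering}
The formula $F$ is {\em $k$-interval} if $G$ can be made an interval bigraph by joining each clause to at most $k$ further variables. A total order $<$ of $V$ is a {\em $k$-interval ordering} if, for each clause $C$, at most $k$ variables $x$ outside $C$ satisfy one of the following:
\begin{itemize}
\item[1.] $x'<x<C$ for some variable $x'$ of $C$;
\item[2.] $C'<C<x$ for some clause $C'$ containing $x$.
\end{itemize}
\end{definition}

A formula is $k$-interval if and only if it has a $k$-interval ordering \cite{GPST}.

Every assignment satisfies some set of clauses, and the {\em $\ps$-value} of a formula is the number of different sets obtained in this way. A set $R\subseteq V$ defines two formulas: the clauses in $R$ restricted to the variables outside $R$, and the clauses outside $R$ restricted to the variables in $R$. A {\em branch decomposition} of $F$ is a rooted binary tree with leaf set $V$. Its {\em $\ps$-width} is the largest $\ps$-value of one of these two formulas, as $R$ ranges over the sets of leaves below a node.

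\begin{theorem}\cite[Theorem 3]{STV}\label{stv}
From $F$ and a branch decomposition of $\ps$-width $p$, the answers to \#SAT and weighted {\sc MaxSAT} can be computed in time $\bigoh(p^3|F|(m+n))$.
\end{theorem}

\section{Weakly k-interval Bigraphs}

The result that we improve is the following.

\begin{theorem}\cite{GPST}\label{old}
If $F$ is supplied with a $k$-interval ordering, then \#SAT and weighted {\sc MaxSAT} can be solved in time $\bigoh(m^34^k(m+n))$.
\end{theorem}

We work with a class that treats clauses and variables alike.

\begin{definition}\label{weak}
A bipartite graph $G$ is a {\em weakly $k$-interval bigraph} if it is a subgraph of an interval bigraph $G^*$ with the same two sides, such that the edges of $G^*$ missing from $G$, called {\em faults}, form a $k$-degenerate graph. That is, there is a total order $\prec$ of the vertices in which every vertex has at most $k$ faults to later vertices. A formula is {\em weakly $k$-interval} if its incidence graph is.
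\end{definition}

The order $\prec$ need not be related to the positions of the intervals. Putting the clauses first shows that $k$-interval formulas are weakly $k$-interval. Putting the variables first allows $k$ faults at each variable. A path decomposition of $G$ of width $k$ gives intervals of which at most $k+1$ share a point, and ordering them by right endpoint shows that $G$ is weakly $k$-interval in this case too.

The new parameter can be much smaller than the old one. Take three clauses and three groups of $q$ variables, and let clause $i$ contain all variables outside group $i$. One fault per variable gives a complete bipartite graph, so the formula is weakly 1-interval. If fewer than $q$ edges are added at each clause, then for every $i$ some variable is still adjacent to all clauses except clause $i$. This cannot happen in an interval bigraph, by Observation~\ref{basic}(a) below. So the formula is not $(q-1)$-interval.

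\begin{theorem}\label{main}
There is a deterministic algorithm that, given a CNF formula $F$, solves \#SAT and weighted {\sc MaxSAT} in time $2^{\bigoh(k)}|F|^{\bigoh(1)}$, where $k$ is the least integer for which $F$ is weakly $k$-interval. In particular, this bound holds for all $k$-interval formulas. The input includes neither $k$ nor any ordering or interval representation.
\end{theorem}

This follows from a structural result, proved in Sections~\ref{sec:sep} and~\ref{sec:decomp}.

\begin{theorem}\label{decomp}
Given an integer $k\ge1$ and a formula $F$ that is promised to be weakly $k$-interval, a branch decomposition of $F$ of $\ps$-width $2^{\bigoh(k)}|F|^{\bigoh(1)}$ can be computed deterministically in time $2^{\bigoh(k)}|F|^{\bigoh(1)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
There is an absolute constant $c$ such that, on a weakly $j$-interval formula with $j\ge1$, the algorithm of Theorem~\ref{decomp} followed by that of Theorem~\ref{stv} takes at most $(2^j|F|)^c$ steps. Run this combination for $j=1,2,\ldots$, and abandon a run if it exceeds its time bound or fails to produce a branch decomposition. The algorithm of Theorem~\ref{stv} is correct on every branch decomposition, so the first completed run gives the right answer. It occurs at the latest when $j=\max(k,1)$.
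\end{proof}

Under the hypothesis of Theorem~\ref{old}, there is a much faster algorithm. It is given in Section~\ref{sec:linear}.

\begin{theorem}\label{linear}
If $F$ is supplied with a $k$-interval ordering, then \#SAT and weighted {\sc MaxSAT} can be solved with $\bigoh(2^k|F|)$ operations on integers of $\bigoh(n+\log(\omega+1))$ bits and on pointers.
\end{theorem}

Every order of $V$ is an $n$-interval ordering. A bound of $(2-\varepsilon)^k|F|^{\bigoh(1)}$ would therefore solve SAT with unrestricted clause width in time $(2-\varepsilon)^n|F|^{\bigoh(1)}$. Whether that is possible remains open after the recent progress on bounded clause width; see \cite[Section 1.2]{SH}.

\section{Listing Separators}\label{sec:sep}

In this section and the next, $k\ge1$ and $G$ is a weakly $k$-interval bigraph. For the analysis we fix $G^*$ and $\prec$ as in Definition~\ref{weak}, and intervals for $G^*$ whose endpoints are all distinct. The algorithms know only $G$ and $k$.

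Two vertices {\em meet} if they are adjacent in $G^*$. The word {\em adjacent} and the neighborhoods $N(v)$ refer to $G$. The words {\em first}, {\em before} and {\em after} refer to $\prec$, and we write $X_{\prec v}=\{u\in X: u\prec v\}$ and likewise $X_{\preceq v}$. A {\em point} is a real number that is not an endpoint. A point $p$ divides $V$ into the sets $\lft(p)$, $\rgt(p)$ and $\crs(p)$ of vertices whose intervals lie to the left of $p$, lie to the right of $p$, and contain $p$.

No edge joins $\lft(p)$ to $\rgt(p)$. We would like to use the separators $\crs(p)$, but we do not know them. We show how to list sets that can take their place, up to $\bigoh(k)$ errors.

\begin{observation}\label{basic}
Let $Q$ be a set of vertices on one side.
\begin{itemize}
\item[(a)] If $Q\neq\emptyset$, there are $u,v\in Q$, possibly equal, such that every vertex that meets both $u$ and $v$ meets all of $Q$.
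\item[(b)] At most $|Q|$ vertices have more than $2k$ faults to $Q$.
\end{itemize}
\end{observation}

\begin{proof}
For (a), let $u$ have the smallest right endpoint and $v$ the largest left endpoint. For (b), suppose there are $t$ such vertices. Together with $Q$ they span at most $k(t+|Q|)$ faults, so $2kt\le k(t+|Q|)$.
\end{proof}

For $u,v$ as in (a) we put $\Gamma(Q)=N(u)\cap N(v)$, and for empty $Q$ we let $\Gamma(Q)$ be the whole opposite side. Thus every vertex of $\Gamma(Q)$ meets all of $Q$, and $\Gamma(Q)$ is one of $\bigoh(|V|^2)$ sets that can be listed from $G$.

The next lemma distinguishes the vertices that meet all of an unknown set $L$ from those that meet none of it. Guessing $L$ would take $|V|^{\Theta(k)}$ attempts. We guess nine vertices.

\begin{lemma}\label{landmark}
From $G$ and $k$ one can compute in time $|F|^{\bigoh(1)}$ a family $\mathcal L$ of vertex sets, containing $\emptyset$, with the following property. For every set $L$ of $29k$ vertices on one side, there is a set $S_L\in\mathcal L$ on the other side that contains
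\begin{itemize}
\item[1.] all but at most $31k$ of the vertices that meet all of $L$, and
\item[2.] fewer than $6k$ of the vertices that meet no vertex of $L$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry assume $L\subseteq\var$. Let $A$ be the set of clauses that meet all of $L$ and have at most $2k$ faults to $L$. Let $B$ be the set of clauses that meet no vertex of $L$. By Observation~\ref{basic}(b), it suffices to find a set containing all but $2k$ clauses of $A$ and fewer than $6k$ clauses of $B$. We put $\emptyset$, $\cla$ and $\var$ in $\mathcal L$, so we may assume that $A\ne\emptyset$ and $|B|\ge6k$.

Let $Y=\Gamma(A)$ and $L'=L\cap Y$. Every variable of $Y$ meets all of $A$, and $|L'|\ge 29k-4k=25k$. Let $z$ be the first variable of $Y$ such that fewer than $6k$ clauses of $B$ meet all of $Y_{\preceq z}$. It exists, since every variable of $L'$ has this property. We treat the clauses after $z$ and before $z$ separately.

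\smallskip\noindent{\em Clauses after $z$.}
Let $S_1=\Gamma(Y_{\preceq z})$. By the choice of $z$, it contains fewer than $6k$ clauses of $B$. It is the common neighborhood of two variables of $Y_{\preceq z}$. Each of them meets all of $A$ and has at most $k$ faults to later vertices. So $S_1$ contains all but at most $2k$ of the clauses of $A$ that come after $z$.

\smallskip\noindent{\em Clauses before $z$.}
Let $Q=Y_{\prec z}$. A clause of $A$ before $z$ has at most $k$ faults to $Y\setminus Q$, but it may have many faults to $Q$. Our aim is to remove nearly all of $Q$ from $Y$ while keeping much of $L'$.

By the choice of $z$, or because $|B|\ge 6k$ if $Q$ is empty, there is a set $B_0\subseteq B$ of $6k$ clauses that meet all of $Q$. Let $Q'$ consist of the variables of $Q$ with at most $2k$ faults to $B_0$, and let $U=\Gamma(Q')$. Then
\[ |Q\setminus Q'|\le 6k \qquad\text{and}\qquad |U\cap B_0|\ge 6k-4k>k. \]
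Let $D$ be the first clause of $U$ that is non-adjacent to more than $8k$ variables of $L'$. It exists, since the clauses of $U\cap B_0$ are non-adjacent to all of $L'$. Let $Y'=Y\cap\Gamma(U_{\prec D})$. Then
\[ |Y'\cap L'|\ge 25k-16k>8k. \]
Starting with no vertex marked, apply the following rules for as long as possible, breaking ties by input order:
\begin{itemize}
\item mark a variable of $Y$ if it is non-adjacent to at most $k$ unmarked clauses of $U$;
\item mark a clause of $U$ if it is non-adjacent to at most $8k$ unmarked variables of $Y'$.
\end{itemize}

{\em No vertex of $L'$ or $U\cap B_0$ gets marked.} Indeed, there are no edges between these two sets. As long as both are unmarked, $U\cap B_0$ blocks the first rule for $L'$, and $Y'\cap L'$ blocks the second rule for $U\cap B_0$.

{\em Every vertex of $Q'\cup U$ that comes before both $D$ and $z$ gets marked.} Otherwise, let $v$ be the first such vertex that is unmarked at the end. If $v\in Q'$, then $v$ meets all of $U$, and all clauses of $U$ before $v$ are marked. So the unmarked non-neighbors of $v$ in $U$ are joined to $v$ by faults and come after $v$. There are at most $k$ of them, and the first rule applies. If $v\in U$, then $v\in U_{\prec D}$, so $v$ meets all of $Y'$. It has at most $k$ non-neighbors in $Y'$ that come after it. Every unmarked variable of $Y'$ before $v$ lies in $Q\setminus Q'$. This makes at most $7k$ in all, and the second rule applies. Both cases contradict termination.

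Now let $Y''$ be the set of unmarked variables of $Y$ that are not adjacent to $D$. It contains more than $8k$ variables of $L'$. Every variable of $Y''\cap Q'$ comes after $D$ and is joined to $D$ by a fault, so $|Y''\cap Q|\le k+6k$. Let $S_2$ be the set of clauses that are non-adjacent to at most $8k$ variables of $Y''$. No clause of $B$ is in $S_2$. A clause of $A$ before $z$ has at most $7k$ non-neighbors in $Y''\cap Q$ and at most $k$ in $Y''\setminus Q$, so it is in $S_2$.

\smallskip
Hence $S_L=S_1\cup S_2$ has the required properties. It can be computed from $G$, $k$, the clause $D$ and the four sets $Y$, $S_1$, $U$ and $\Gamma(U_{\prec D})$, without knowledge of $G^*$ or $\prec$. Each of the four sets is a whole side or the intersection of two neighborhoods. We obtain $\mathcal L$ by trying all $\bigoh(|V|^9)$ possibilities, for both sides.
\end{proof}

\begin{lemma}\label{separator}
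From $G$ and $k$ one can compute in time $|F|^{\bigoh(1)}$ a family $\mathcal S$ of vertex sets with the following property. For every point $p$ there are $S\in\mathcal S$, a set $Z\subseteq V$, and a partition of $V\setminus(S\cup Z)$ into $W_1$ and $W_2$, such that
\begin{itemize}
\item[1.] $|S\setminus\crs(p)|\le82k$ and $|Z|\le240k$;
\item[2.] no edge of $G$ joins $W_1$ to $W_2$;
\item[3.] $W_1\cap\rgt(p)=\emptyset$ and $W_2\cap\lft(p)=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal S$ consist of all sets $(S_1\cap S_2)\cup(S_3\cap S_4)$ with $S_1,\ldots,S_4\in\mathcal L$. Say that a vertex {\em spans} $L$ if $|L|=29k$ and the vertex meets all of $L$. For $|L|<29k$ put $S_L=\emptyset$. In either case $S_L$ omits at most $31k$ vertices that span $L$, and contains fewer than $6k$ vertices that meet no vertex of $L$. Below, when we select $29k$ members of a set that has fewer, we take all of them.

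Let $L_1$ be the $29k$ variables of $\lft(p)$ with the largest right endpoints, and let $X_1$ be the other variables of $\lft(p)$. Let $L_2$ be the $29k$ variables of $\rgt(p)$ with the smallest left endpoints, and let $X_2$ be the other variables of $\rgt(p)$. Call a clause {\em long} if it spans both $L_1$ and $L_2$. A clause of $\crs(p)$ that meets a variable of $X_i$ spans $L_i$. We can therefore divide the clauses that are not long into two sets $\mathcal C_1$ and $\mathcal C_2$ so that
\begin{itemize}
\item each $C\in\mathcal C_1$ has $l(C)<p$ and meets no variable of $X_2$;
\item each $C\in\mathcal C_2$ has $r(C)>p$ and meets no variable of $X_1$.
\end{itemize}
Let $L_3$ be the $29k$ clauses of $\mathcal C_1$ with the largest right endpoints, and let $L_4$ be the $29k$ clauses of $\mathcal C_2$ with the smallest left endpoints. Call a variable {\em long} if it spans both $L_3$ and $L_4$. If a variable $x\in\crs(p)$ meets some $C\in\mathcal C_1\setminus L_3$, then it spans $L_3$, because $l(x)\le r(C)<r(C')$ and $l(C')<p<r(x)$ for all $C'\in L_3$. In the same way, if $x$ meets a clause of $\mathcal C_2\setminus L_4$, then it spans $L_4$.

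Let $S=(S_{L_1}\cap S_{L_2})\cup(S_{L_3}\cap S_{L_4})$. Let $Z$ consist of $L_1,\ldots,L_4$ and the long vertices outside $S$, so that $|Z|\le4\cdot29k+4\cdot31k=240k$. A clause of $\rgt(p)$ meets nothing in $L_1$, a clause of $\lft(p)$ nothing in $L_2$, a variable of $X_2$ nothing in $L_3$, and a variable of $X_1$ nothing in $L_4$. So $S$ contains fewer than $6k$ vertices of each of these four kinds. The only other vertices outside $\crs(p)$ are those of $L_1\cup L_2$. Hence $|S\setminus\crs(p)|\le24k+58k=82k$.

Among the vertices outside $S\cup Z$, put in $W_1$ the clauses of $\mathcal C_1$, the variables of $X_1$, and the variables of $\crs(p)$ that meet a clause of $\mathcal C_1\setminus L_3$. Put the others in $W_2$. Condition~3 holds by construction. A clause of $W_1$ meets no variable of $X_2$, so all its neighbors outside $S\cup Z$ are in $W_1$. A clause of $W_2$ lies in $\mathcal C_2\setminus L_4$. It meets no variable of $X_1$, and a variable of $W_1\cap\crs(p)$ meeting it would be long, and hence in $S\cup Z$. This proves Condition~2.
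\end{proof}

\section{Proof of Theorem \ref{decomp}}\label{sec:decomp}

We can try every set $S$ of Lemma~\ref{separator}, but not every set $Z$. We replace $Z$ by a minimum vertex cut. This cut may lie far from $p$, so the parts that we produce need not correspond to segments of the line. We need a measure that keeps their $\ps$-values small nonetheless.

For $R\subseteq V$, let $H_R$ be the graph on $V$ formed by the edges of $G$ with exactly one end in $R$. It is the disjoint union of two induced subgraphs of $G$, namely the incidence graphs of the two formulas defined by $R$.

\begin{definition}
Let $H$ be a subgraph of $G$. A matching in $H$ is {\em clustered} if it can be divided into {\em clusters} of at most $k$ edges each, so that no edge of $H$ joins vertices of different clusters. Let $\nu(H)$ be the largest number of edges in a clustered matching. Choosing a sign for each edge turns $H$ into a CNF formula; let $\pi(H)$ be the largest $\ps$-value of a formula obtained in this way.
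\end{definition}

\begin{observation}\label{measure}
Let $H$ be a subgraph of $G$.
\begin{itemize}
\item[(a)] If $X$ and $X'$ are disjoint vertex sets with no edge of $H$ between them, then $\nu(H[X])+\nu(H[X'])\le\nu(H)$. In particular $\nu(H[X])\le\nu(H)$.
\item[(b)] If $H_1,\ldots,H_t$ are subgraphs of $H$ that cover its edges, then $\nu(H)\le\sum_i\nu(H_i)$ and $\pi(H)\le\prod_i\pi(H_i)$.
\item[(c)] If $H$ is a star, then $\nu(H)\le1$ and $\pi(H)\le2$.
\end{itemize}
\end{observation}

\begin{proof}
For (a), take the union of two clustered matchings. For (b), the edges of a clustered matching of $H$ that belong to $H_i$ form a clustered matching of $H_i$. Moreover, the set of clauses that an assignment satisfies in $H$ is the union of the sets that it satisfies in the $H_i$. For (c), a star has only one variable or only one clause.
\end{proof}

Let $H$ be an induced subgraph of $G$. For a clause $C$ of $H$, write $C^*$ for the set of variables of $H$ that meet $C$. We call $H$ a {\em near-chain} if the sets $C^*$ are totally ordered by inclusion.

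\begin{observation}\label{eight}
For every $R\subseteq V$ and every point $p$, the edges of $H_R$ with an end in $\crs(p)$ are covered by eight near-chains that are subgraphs of $H_R$.
\end{observation}

\begin{proof}
Consider the four subgraphs of $G$ induced by
\begin{itemize}
\item the clauses of $\crs(p)$ together with the variables outside $\rgt(p)$, or together with those in $\rgt(p)$;
\item the variables of $\crs(p)$ together with the clauses in $\lft(p)$, or together with those in $\rgt(p)$.
\end{itemize}
They cover the edges of $G$ with an end in $\crs(p)$. In the first and the fourth, $x$ meets $C$ if and only if $r(x)\ge l(C)$. In the second and the third, $x$ meets $C$ if and only if $l(x)\le r(C)$. So all four are near-chains. Intersect each of them with the two induced subgraphs that make up $H_R$.
\end{proof}

The second bound in the next lemma starts from the idea of \cite[Lemma 5]{STV} that a few falsified clauses determine all the others. Degeneracy lets us name these clauses cheaply.

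\begin{lemma}\label{chain}
Every near-chain $H$ has $\nu(H)\le5k$ and $\pi(H)\le4^k|F|^2$.
\end{lemma}

\begin{proof}
Take a clustered matching with $q\ge1$ edges. Let $Cx$ and $C'x'$ be in different clusters, named so that $C'^*\subseteq C^*$. Then $C$ meets $x'$ and is not adjacent to it, so $Cx'$ is a fault. There are at least $q(q-k)/2$ such pairs of edges, and they give distinct faults. The $2q$ matched vertices span at most $2qk$ faults. Hence $q\le5k$.

Next fix signs, and list the clauses of $H$ so that the sets $C^*$ are non-increasing. For an assignment $\tau$, let $C_1,\ldots,C_t$ be the clauses that it falsifies, in the order of the list. Put
\[ \Delta_i=C_i^*\setminus\bigl(N(C_1)\cup\cdots\cup N(C_i)\bigr). \]
Let $j$ be the least index with $|\Delta_j|\le k$, and let $j=t+1$ if there is none.

If $j>1$, each of $C_1,\ldots,C_{j-1}$ is joined by a fault to each of the more than $k$ variables of $\Delta_{j-1}$. The first of all these vertices under $\prec$ cannot be a clause. So it is a variable $x$, and $C_1,\ldots,C_{j-1}$ are among the at most $k$ later vertices joined to $x$ by a fault. Including the case $j=1$, there are at most $(n+1)2^k$ possibilities for the set $\{C_1,\ldots,C_{j-1}\}$. There are at most $m+1$ possibilities for $C_j$ or its absence. If $C_j$ exists, these choices determine $\Delta_j$, and there are at most $2^k$ possibilities for $\tau$ on $\Delta_j$.

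These data determine the set of falsified clauses. This is clear if $j=t+1$. Otherwise they determine $\tau$ on all of $C_j^*$, since the values of the variables of a falsified clause are known. Every clause that follows $C_j$ in the list has all its variables in $C_j^*$. Thus $\pi(H)\le4^k(n+1)(m+1)\le4^k|F|^2$.
\end{proof}

A bound of $\bigoh(k)$ on induced matchings would only give a $\ps$-value of $m^{\bigoh(k)}$. A bound on clustered matchings takes $k$ out of the exponent of $m$.

\begin{lemma}\label{cheap}
If $\nu(H_R)\le ck$ for an integer $c$, then $\pi(H_R)\le(4^k|F|^2)^{8c}\,2^{(c+1)k}$.
\end{lemma}

\begin{proof}
For two points, call the set of vertices whose intervals lie strictly between them their {\em zone}. Let $p_0$ be a point to the left of all intervals. Given $p_{i-1}$, move a point to the right from $p_{i-1}$ until their zone contains a matching of $H_R$ with $k$ edges, and call this point $p_i$. Passing an endpoint adds at most one vertex to the zone, so it contains no larger matching. Let $p_t$ be the last point obtained. The final zone $\rgt(p_t)$ contains no matching with $k$ edges.

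No edge joins two of these $t+1$ zones. The $t$ matchings therefore form a clustered matching, and $t\le c$. By K\H{o}nig's theorem, the edges of $H_R$ inside each zone are covered by at most $k$ stars. Every other edge has an end in $\crs(p_i)$ for some $1\le i\le t$. By Observation~\ref{eight}, $H_R$ is covered by at most $8c$ near-chains and $(c+1)k$ stars. Apply Observation~\ref{measure} and Lemma~\ref{chain}.
\end{proof}

From now on let $w=1300k$, and let $\Lambda=2^{\bigoh(k)}|F|^{\bigoh(1)}$ be the bound of Lemma~\ref{cheap} for $c=1300$. We will keep $\nu(H_R)\le w$ for every set $R$ in the decomposition. First we show how to test this measure. For a subgraph $H$ of $G$, let $\mathcal U(H)$ be the family of the sets $N_H(X)=\bigcup_{x\in X}N_H(x)$ with $X\subseteq\var$.

\begin{lemma}\label{test}
Given $R\subseteq V$, in time $\Lambda^{\bigoh(1)}$ we can decide whether $\nu(H_R)<w$. If $\nu(H_R)\le w$, we can also list $\mathcal U(H_R)$ within this time.
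\end{lemma}

\begin{proof}
Write $H=H_R$. When all signs are positive, the sets of satisfied clauses are exactly the members of $\mathcal U(H)$. So $|\mathcal U(H)|\le\pi(H)$. Generate $\mathcal U(H)$ by adding one variable at a time and removing duplicates. If more than $\Lambda$ sets appear, stop: by Lemma~\ref{cheap}, $\nu(H)>w$.

Otherwise, consider each tuple $(U_1,\ldots,U_{2600})$ of members of $\mathcal U(H)$. Let $H_i$ be the subgraph of $H$ induced by the clauses that lie in $U_i$ and in no $U_j$ with $j\neq i$, and by the variables $x$ with $N_H(x)\subseteq U_i$. Let $M_i$ be a largest matching of $H_i$ with at most $k$ edges. We claim that $\nu(H)\ge w$ if and only if $\sum_i|M_i|\ge w$ for some tuple.

A variable of $M_i$ has all its neighbors in $H$ in $U_i$, while a clause of $M_j$ lies outside $U_i$ for $j\ne i$. So the $M_i$ are vertex-disjoint and are the clusters of a clustered matching. Conversely, take a clustered matching with exactly $w$ edges. Merge two clusters whenever they have at most $k$ edges together. Afterwards any two clusters have more than $k$ edges together, so there are fewer than $2600$ clusters. Let $U_i$ be the neighborhood in $H$ of the variables of the $i$th cluster, and pad the tuple with empty sets. Then the $i$th cluster is a matching in $H_i$, and so $\sum_i|M_i|\ge w$.
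\end{proof}

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Split}$(R)$, for a set $R\subseteq V$ with $\nu(H_R)=w$
\begin{tabbing}
xx\=xx\=\kill
\>\textbf{for} each $S\in\mathcal S$ and each pair $U_1,U_2\in\mathcal U(H_R)$\\
\>\>$Z':=$ a smallest set hitting all paths from $U_1\setminus S$ to $U_2\setminus S$ in $G-S$;\\
\>\>$A_1:=$ the vertices reachable from $U_1\setminus(S\cup Z')$ in $G-(S\cup Z')$;\\
\>\>$R_1:=R\cap A_1$; \ $R_2:=R\setminus A_1$;\\
\>\>\textbf{if} $\nu(H_{R_1})<w$ and $\nu(H_{R_2})<w$ \textbf{then return} $(R_1,R_2)$;
\end{tabbing}
\end{minipage}}
\caption{The splitting step. Paths may consist of a single vertex, and the vertex set $Z'$ may contain their ends.}\label{alg}
\end{figure}

\begin{lemma}\label{split}
If $\nu(H_R)=w$, the procedure in Figure~\ref{alg} returns, in time $\Lambda^{\bigoh(1)}$, a partition of $R$ into nonempty sets $R_1,R_2$ with $\nu(H_{R_1})<w$ and $\nu(H_{R_2})<w$.
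\end{lemma}

\begin{proof}
The time bound follows from Lemmas~\ref{separator} and~\ref{test}, as $Z'$ is found by a maximum flow computation. Neither of two returned sets can equal $R$, so both are nonempty. It remains to show that some iteration succeeds.

Write $H=H_R$. As a point $p$ moves from left to right, $\lft(p)$ grows from $\emptyset$ to $V$ one vertex at a time. By Observation~\ref{measure}, $\nu(H[\lft(p)])$ grows from $0$ to $w$ in steps of at most one. Choose $p$ where it equals $w/2$. By Observation~\ref{measure}(a), we also have $\nu(H[\rgt(p)])\le w/2$.

Take $S,Z,W_1,W_2$ from Lemma~\ref{separator} for this point. Consider the iteration with this set $S$ and with $U_i=N_H(W_i\cap\var)$ for $i=1,2$. Since $U_i\subseteq W_i\cup S\cup Z$, the set $Z$ hits every path from $U_1\setminus S$ to $U_2\setminus S$ in $G-S$. Hence $|Z'|\le|Z|\le240k$. Let $A_2=V\setminus(S\cup Z'\cup A_1)$. No edge of $G$ joins $A_1$ to $A_2$, and
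\begin{equation}\label{sides}
U_2\cap A_1=\emptyset,\qquad U_1\cap A_2=\emptyset.
\end{equation}
Let $T=\crs(p)\cup S\cup Z\cup Z'$. Then $|T\setminus\crs(p)|\le82k+240k+240k=562k$. So the edges of $H_{R_i}$ with an end in $T$ are covered by eight near-chains and at most $562k$ stars, all of them subgraphs of $H_{R_i}$.

Now let $e$ be an edge of $H_{R_i}$ with no end in $T$. Its end in $R_i$ lies in $A_i$, and hence so does its other end. The sets $R$ and $R_i$ agree on $A_i$, so $H_{R_i}[A_i]=H[A_i]$, and $e$ is an edge of $H$. Its ends are both in $\lft(p)$ or both in $\rgt(p)$. If they are in $\lft(p)$, then the variable of $e$ is in $W_1$, its clause is in $U_1$, and \eqref{sides} gives $i=1$. In the same way, if they are in $\rgt(p)$, then $i=2$.

So the edges of $H_{R_1}$ with no end in $T$ all lie in $H[A_1\cap\lft(p)]$. This is a subgraph of $H_{R_1}$ and an induced subgraph of $H[\lft(p)]$. The same holds for $H_{R_2}$, with $A_2$ and $\rgt(p)$. Observation~\ref{measure} and Lemma~\ref{chain} now give
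\[ \nu(H_{R_i})\le w/2+8\cdot5k+562k=1252k<w \]
for $i=1,2$, and the iteration succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{decomp}]
We build the tree from the root, maintaining $\nu(H_R)\le w$ for the set $R$ at every node. The root has $R=V$ and $\nu(H_V)=0$. Suppose $|R|\ge2$, and use Lemma~\ref{test} to decide whether $\nu(H_R)<w$. If so, choose any $v\in R$ and create the children $\{v\}$ and $R\setminus\{v\}$. The edges of $H_{\{v\}}$ form a star, and those of $H_{R\setminus\{v\}}$ are covered by $H_R-v$ and a star. So both children satisfy the invariant. If not, then $\nu(H_R)=w$, and Lemma~\ref{split} provides two children.

After $|V|-1$ steps, each taking time $\Lambda^{\bigoh(1)}$, we have a branch decomposition. At each node, the $\ps$-value of $H_R$ with the signs of $F$ is the product of the $\ps$-values of the two formulas defined by $R$. By Lemma~\ref{cheap}, both are at most $\Lambda$.
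\end{proof}

\section{Proof of Theorem \ref{linear}}\label{sec:linear}

The proof of Theorem~\ref{old} in \cite{GPST} expands each clause into at most $2^k$ clauses of an interval formula. Capelli \cite{Capelli} later compiled $\beta$-acyclic formulas, in polynomial time, into decision-DNNF circuits of linear size. Together these results give a circuit of size $\bigoh(2^k(|F|+km))$, and so already point to the base 2. We use the same expansion implicitly, and bound the whole computation by making a single sweep with a decision tree whose updates are applied lazily.

\begin{proof}
{\em Intervals.} Let $r(v)\in\{1,\ldots,|V|\}$ be the position of $v$ in the given ordering, and let $l(v)$ be the least position of $v$ or a neighbor of $v$. For a clause $C$, let $C^*$ be the set of variables whose intervals intersect $[l(C),r(C)]$. It contains the variables of $C$. Any other member of $C^*$ satisfies one of the two conditions of Definition~\ref{ordering}, so there are at most $k$ others.

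\smallskip\noindent{\em A common form of the two problems.}
We compute in a commutative semiring, written with $+$, $\cdot$ and unit $\mathbf 1$. Each variable $x$ has two coefficients with $h_x^0+h_x^1=\mathbf 1$, and each clause has a coefficient $g_C$. Let $f_C(\tau)$ be $g_C$ if $\tau$ falsifies $C$, and $\mathbf 1$ otherwise. We evaluate
\begin{equation}\label{sum}
\sum_{\tau}\ \prod_{x\in\var}h_x^{\tau(x)}\prod_{C\in\cla}f_C(\tau).
\end{equation}
For \#SAT, use the integers modulo $2^n+1$, with $h_x^0=h_x^1=2^{-1}$ and $g_C=0$. Multiplying \eqref{sum} by $2^n$ gives the number of models, which is smaller than the modulus. For weighted {\sc MaxSAT}, let $M=2^n(\omega+1)$ and use $\{0,\ldots,M\}$, with minimum as the sum and addition truncated at $M$ as the product. The unit is the integer $0$. Let $g_C$ be $2^n$ times the weight of $C$, and give the $i$th variable the coefficients $0$ and $2^{i-1}$. Dividing \eqref{sum} by $2^n$ then gives the least possible weight of falsified clauses as the quotient, and an optimal assignment, in binary, as the remainder.

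To {\em eliminate} $x$ from a function $f$ is to replace $f$ by $h_x^0f|_{x=0}+h_x^1f|_{x=1}$. Start with $f=\mathbf 1$. For $j=1,\ldots,|V|$, first multiply $f$ by $f_C$ for every clause with $l(C)=j$, and then eliminate the variable at position $j$, if there is one. Every clause $C$ containing $x$ has $l(C)\le r(x)$ and is therefore treated before $x$ is eliminated. So the final value is \eqref{sum}.

Keep the variables not yet eliminated in a doubly linked list, sorted by left endpoint with a bucket sort. When $C$ is treated, the list holds the variables with $r(x)\ge l(C)$, and $C^*$ consists of those among them with $l(x)\le r(C)$. Hence {\em $C^*$ is an initial segment of the list.}

\smallskip\noindent{\em Representing $f$.}
We store a binary decision tree in which every internal node at depth $d$ tests the $(d+1)$st variable of the list. Leaves may have different depths. Each variable has a doubly linked list of the nodes that test it. Each node has a label, which is a map $t\mapsto at+b$ stored as the pair $(a,b)$. Such maps can be composed in constant time. The value of $f$ at an assignment is obtained by applying to $\mathbf 1$ the labels along its path, from the leaf up to the root. To {\em apply} a map $\varphi$ to a node is to replace its label $\psi$ by $\varphi\circ\psi$.

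Two operations take constant time and leave $f$ unchanged. To {\em expand} a leaf, give it two leaf children with identity labels. To {\em push} an internal node, apply its label to both children and reset it to the identity.

\smallskip\noindent{\em Multiplying by $f_C$.}
Descend from the root to depth $|C^*|$. At each visited node of smaller depth, expand it if it is a leaf, and push it. If its variable occurs in $C$, continue to the child that falsifies the literal; otherwise continue to both children. Apply $t\mapsto g_Ct$ to each node reached at depth $|C^*|$. All proper ancestors of these nodes have identity labels, so this multiplies $f$ by $g_C$ on exactly the assignments that falsify $C$.

The visited nodes form a tree with at most $2^k$ leaves and fewer than $2^k$ branching nodes. Each of its root-to-leaf paths has $|C|$ further nodes. The time spent, and the number of nodes created, are thus $\bigoh(2^k(|C|+1))$.

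\smallskip\noindent{\em Eliminating $x$.}
Two subtrees rooted at the same depth can be {\em merged} into one that represents the sum of their functions. If one of them is a leaf of value $b$, discard it and apply $t\mapsto t+b$ to the root of the other. Otherwise push both roots, merge their 0-children, merge their 1-children, attach the two results to one root, and discard the other root. Every call does a constant amount of work of its own and discards a node.

For each node $v$ that tests $x$, push $v$, apply $t\mapsto h_x^it$ to its $i$-child for $i=0,1$, merge the two subtrees, and put the result in the place of $v$. Then delete $x$ from the list, which restores the correspondence between depths and variables. The ancestors of $v$ need no update: because $h_x^0+h_x^1=\mathbf 1$, every label $\varphi$ satisfies
\[ h_x^0\varphi(t_0)+h_x^1\varphi(t_1)=\varphi(h_x^0t_0+h_x^1t_1). \]
For the same reason, elimination does not change the value of a path that ends without testing $x$.

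\smallskip
The multiplications take $\bigoh(2^k|F|)$ steps and create $\bigoh(2^k|F|)$ nodes in total. The eliminations take $\bigoh(n)$ steps, plus a constant number for each discarded node. The bound follows.
\end{proof}

\section{Discussion}

The NP-hardness of recognizing $k$-interval bigraphs is no obstacle to fixed-parameter tractability of \#SAT and weighted {\sc MaxSAT}. The linear structure is needed only in the analysis, where it guarantees that a good split exists. Several questions remain:

\begin{itemize}
\item How large is the true cost of not knowing the ordering? The constants in Theorem~\ref{main} are far too large for practical use, and we have not tried to optimize them. Can time $2^k|F|^{\bigoh(1)}$, or $2^{\bigoh(k)}|F|$, be reached for $k$-interval formulas without an ordering?

\item Can the decomposition of Theorem~\ref{decomp} be made linear, with the same bounds on width and time?

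\item Can interval bigraphs be replaced by chordal bipartite graphs, the incidence graphs of $\beta$-acyclic formulas? If a completion with $k$ added edges per clause is given, clause expansion and \cite{BCM} yield an FPT algorithm for \#SAT. Without the completion another method seems necessary, since $\beta$-acyclic formulas can have superpolynomial $\ps$-width \cite{BCM}.

\item Is degeneracy the right notion of sparsity? What happens if the faults are only required to contain no $K_{k,k}$?
\end{itemize}

\end{document}
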